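\documentclass[11pt]{llncs}
\usepackage{amsmath,amsfonts}

\title{Two Children Identify an Ancestor:\\ Identifiability of General Pedigrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Different pedigrees can have the same likelihood for all genetic data.
We describe a part of every pedigree on which such ties cannot disagree.
Start with the typed individuals, and repeatedly add anyone who has two
children among those already collected. We prove that the likelihood of
phased haplotypes at linked sites determines the resulting subgraph, the
\emph{core}, up to isomorphism. No assumption is made about depth, loops,
inbreeding, monogamy or overlap of generations.

In particular, if every untyped non-founder has at least two children, then
the pedigree is distinguishable from every other pedigree, apart from
individuals who contribute no identity by descent. One untyped non-founder
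with a single child can make this conclusion fail.

For unphased genotypes, we prove that discrete-generation pedigrees in which
every couple has at least three children are identifiable, at any depth and
with any inbreeding. Some condition on family size is needed: we give a
counterexample to the published statement that all diploid Wright--Fisher
pedigrees without superfluous edges are identifiable.
\end{abstract}

\noindent{\bf Keywords:} pedigree reconstruction, identifiability, identity
by descent, hidden Markov models.

\section{Introduction}

\paragraph{Motivation.}
Methods that test relationships or reconstruct a family compare candidate
pedigrees through their likelihoods. When two candidates have the same
likelihood for every data set, more sequencing cannot separate them.
Donnelly~\cite{Donnelly} found such ties among cousin relationships.
Kirkpatrick~\cite{Kirkpatrick} showed that they persist with three typed
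individuals, and looked for conditions that rule them out. For phylogenies
the corresponding question has a classical answer: a non-degenerate Markov
model determines the unrooted tree when no hidden vertex has degree
two~\cite{Chang}. This paper proves a counterpart for pedigrees.

The known obstacles come from loops. Steel and Hein~\cite{SteelHein} and
Thatte~\cite{Thatte08} showed that pairwise path counts, and even all proper
subpedigrees, can fail to determine a pedigree. Thatte and
Steel~\cite{ThatteSteel} asked which parts of a pedigree sequence data can
resolve, and proved reconstruction results for specially designed inheritance
processes. Thatte~\cite[Problem~3.1]{Thatte13} posed the identifiability
problem for the standard recombination model. He proved, in a model with
mutation and small crossover probability, that certain subgraph sequences can
be counted from the distribution of the data. Kim, Mossel, Ramnarayan and
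Turner~\cite{KMRT} efficiently recover most of a random monogamous pedigree
with large families and discrete generations; see also~\cite{MosselVulakh}.
Their analysis relies on inbreeding being rare.

Two positive statements in~\cite{Kirkpatrick} are closest to our subject. The
first is a criterion for a tie in terms of collapsed hidden state spaces. It
does not say which pedigree graphs meet the criterion. The second, Theorem~3
of that paper, asserts that diploid Wright--Fisher pedigrees with only
necessary edges are identifiable. Section~\ref{sec:examples} gives a
counterexample to the second statement. We use neither of them.

We prove two theorems.
\begin{itemize}
\item Any two pedigrees with the same likelihood for phased data have
isomorphic cores (Theorem~\ref{thm:core}). This describes all the ties of a
pedigree whose untyped non-founders have at least two children each
(Corollary~\ref{cor:branching}).
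\item Discrete-generation pedigrees whose sibships all have at least three
members are distinguished from one another by unphased genotypes
(Theorem~\ref{thm:unphased}).
\end{itemize}
Biallelic markers suffice for both. As far as we know, these are the first
exact identifiability theorems under the standard model that allow unbounded
depth and unrestricted inbreeding.

The proofs work upward, finding siblings and replacing them by their parents.
This plan is familiar from phylogenetics and from the algorithms
of~\cite{KLKH,KMRT}. The difficulty is to make both steps exact when the rest
of the pedigree is unknown. Inbred cousins can share as much as
siblings~\cite{KMRT}, so no threshold on sharing will do. Nor can one appeal
to a general theorem on the hidden chain, because different functions on a
hypercube can have the same law along a random walk~\cite{GrossGrupel}. Our
sibling test is algebraic. The probability that two haplotypes have different
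founder origins at three sites is a polynomial in the two recombination
fractions. It vanishes at one particular \emph{complex} point if and only if
the haplotypes came from the same parent.

\section{Background}

A \emph{pedigree} $P$ is a finite directed acyclic graph in which every
individual has either no parents (a \emph{founder}) or two distinct parents.
A set $\chi$ of its individuals is \emph{typed}, and these may lie anywhere
in the graph. Pedigrees under comparison have the same $\chi$. The data are
autosomal, so an \emph{isomorphism} is an isomorphism of directed graphs that
fixes $\chi$ pointwise and need not preserve sex.

\begin{definition}
The \emph{core} $K(P)$ is the subgraph induced on the smallest set of
individuals that contains $\chi$ and contains everyone who has at least two
children in the set.
\end{definition}

A pedigree is \emph{diploid Wright--Fisher} (dWF) if it splits into
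generations $0,\dots,D$, with $D\ge1$, as follows. Generation $0$ is $\chi$,
generation $D$ is the set of founders, each edge leads from a generation
$k+1$ to generation $k$, and every untyped individual has a child. A
\emph{sibship} is the set of all children of one couple. An individual may
belong to several couples.

\paragraph{The Hidden Markov Model.}
Each individual $i$ \emph{owns} two haplotypes $i_0,i_1$. We write $h^*$ for
the other haplotype of the owner of $h$. The haplotypes of a non-founder are
\emph{gametes}, one \emph{made} by each parent, so gametes correspond to
edges. Distinct gametes with the same maker are \emph{siblings}. A gamete is
\emph{below} $i$, and below $i_0$ and $i_1$, if its maker is $i$ or a
descendant of $i$.

An inheritance vector $x\in\{0,1\}^n$ has one bit for each gamete. A gamete
$h$ made by $u$ copies $u_{x_h}$. Following these copies from $h$ to a
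founder haplotype gives the \emph{lineage} of $h$, which includes $h$ itself.
The lineage of $g\ne h$ can pass through $h$ exactly when $g$ is below $h$.
Two haplotypes are \emph{identical by descent} (IBD), written $g\sim h$, when
their lineages meet.

For $T$ sites with recombination fractions $\theta\in[0,\frac12]^{T-1}$, the
inheritance vectors form a Markov chain~\cite{Donnelly,LanderGreen}. The
vector $X_1$ is uniform, and
\begin{equation}\label{eq:walk}
\Pr[X_{t+1}=y\mid X_t=x]=\theta_t^{H(x,y)}(1-\theta_t)^{n-H(x,y)},
\end{equation}
where $H$ is the Hamming distance. Founder alleles are independent across
haplotypes and sites. They are drawn from a fixed positive distribution on a
finite set of at least two alleles.

\emph{Unphased data} give the unordered pair of alleles of each typed
individual at each site, as in~\cite{Kirkpatrick}. \emph{Phased data} give
the unordered pair of allele sequences of each typed individual; parental
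origin is not supplied. For either kind of data, $P$ and $Q$ are \emph{tied},
or non-identifiable, if $\Pr[G\mid P,\theta]=\Pr[G\mid Q,\theta]$ for all
$T$, $\theta$ and data $G$. Section~\ref{sec:bayes} treats a fixed map.

\paragraph{Cube Processes.}
A \emph{cube process} $Y$ is the output of a hidden Markov model whose hidden
chain is~\eqref{eq:walk}, for some $n$. Its emissions take values in a finite
set, by a rule that depends on neither $t$ nor $\theta$. Its \emph{law} is
the family of its distributions for all $T$ and $\theta$. We use two
properties repeatedly: all probabilities are polynomials in $\theta$, and the
two sides of a gap with $\theta_t=\frac12$ are independent. The partition of
a list of haplotypes into IBD classes is a cube process. We call its law the
\emph{IBD law} of the list.

\section{Methods}

We first pass from the likelihood to the IBD law. We then give tests that
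read local structure from an IBD law, and a lemma that carries equality of
laws from children to parents. When a finite group $\Gamma$ acts on the
values of a cube process $Y$, let $\bar Y$ be the result of applying one
independent uniform element of $\Gamma$ at all sites.

\begin{lemma}\label{lem:unmix}
Let $Y,Y'$ be cube processes. If $\bar Y$ and $\bar Y'$ have the same law,
then $Y'$ has the law of $\gamma Y$ for some fixed $\gamma\in\Gamma$.
(proven in Appendix)
\end{lemma}

\begin{lemma}\label{lem:data}
\emph{(a)} If $P$ and $Q$ are tied for phased data, then the two haplotypes
of each typed individual can be ordered so that the typed haplotypes have the
same IBD law in $P$ and $Q$.
\emph{(b)} If $P$ and $Q$ are tied for unphased data with one allele
distribution, then they are tied with every allele distribution.
(proven in Appendix)
\end{lemma}

\paragraph{Recognizing Siblings.}
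The following construction keeps other lineages away from a given one. Let
$a$ be a haplotype and $\pi$ an ascending path of individuals from the maker
of $a$ to a founder. The path is empty if $a$ is a founder haplotype. Let
$J(\pi)$ be the set of all gametes made by members of $\pi$. To \emph{shield
$a$ along $\pi$}, set the bits in $J(\pi)$ so that the lineage $L$ of $a$
follows $\pi$, and so that every gamete in $J(\pi)\setminus L$ copies the
haplotype that is not in $L$. Whatever the remaining bits are,
\begin{equation}\label{eq:shield}
\text{a lineage that starts outside $L$ can enter $L$ only at $a$.}
\end{equation}

For haplotypes $a,b$, let $\rho_{ab}(\theta_1,\theta_2)$ be the polynomial
giving the probability that $a\not\sim b$ at each of three sites. Put
$\omega=(1+\sqrt{-1})/2$. Then $1-\omega=\bar\omega$ and
$\omega^2+\bar\omega^2=0$.

\begin{lemma}\label{lem:sibling}
In any pedigree, distinct haplotypes $a,b$ are siblings if and only if
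$\rho_{ab}(\omega,\bar\omega)=0$.
\end{lemma}

\begin{proof}
Let $A=\{x: a\not\sim b\}$, and let $U$ be the matrix~\eqref{eq:walk} at
$\theta_t=\omega$. It is a tensor power of
$\left(\begin{smallmatrix}\bar\omega&\omega\\
\omega&\bar\omega\end{smallmatrix}\right)$,
which is symmetric and invertible and has row sums one. The matrix at
$\bar\omega$ is the complex conjugate of $U$. Summing over the state at the
middle site gives
\[
\rho_{ab}(\omega,\bar\omega)=2^{-n}\sum_{x\in A}|(U\mathbf 1_A)(x)|^2 .
\]
So this number is zero exactly when $U\mathbf 1_A$ vanishes at every point
of $A$.

($\Rightarrow$) Suppose $u$ made $a$ and $b$. Then
$\mathbf 1_A=\mathbf 1\{x_a\ne x_b\}\,\mathbf 1\{u_0\not\sim u_1\}$, and the
second factor involves neither $x_a$ nor $x_b$. At a point with $x_a\ne x_b$,
the first factor is preserved by flipping both bits or neither. Hence
$(U\mathbf 1_A)(x)$ has the factor $\omega^2+\bar\omega^2=0$.

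($\Leftarrow$) Suppose $U\mathbf 1_A$ vanishes on $A$. Let $\xi$ be an
assignment to a set $J$ of bits such that $(\xi,y)\in A$ for every assignment
$y$ to the other bits. Write $U=U_J\otimes U_{J^c}$ and
\[
f(y)=\sum_{\eta\in\{0,1\}^J}U_J(\xi,\eta)\,\mathbf 1_A(\eta,y).
\]
Then $(U_{J^c}f)(y)=(U\mathbf 1_A)(\xi,y)=0$ for all $y$, so $f=0$ by
invertibility. Assuming that $a,b$ are not siblings, we find $J,\xi,y$ with
$f(y)\ne0$.

\emph{Case 1: neither haplotype is below the other.}
There are disjoint ascending paths $\pi,\pi'$ from the makers of $a,b$ to
founders. This is clear if one path is empty. Otherwise, order the
individuals by age, with parents older than children, and start at the two
distinct makers. Repeatedly extend the youngest current endpoint that is not
a founder. The only vertex of the other path that can be its parent is the
endpoint of that path, so one of its two parents is available.

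Let $J=J(\pi)$ and let $\xi$ shield $a$ along $\pi$. The haplotype $b$ is not
on the lineage of $a$ and is not below $a$. By~\eqref{eq:shield},
$(\xi,y)\in A$ for all $y$. The set $J(\pi')$ is disjoint from $J$, so we may
choose $y$ to shield $b$ along $\pi'$. By the same reasoning,
$(\eta,y)\in A$ for all $\eta$. Thus $f(y)=1$.

\emph{Case 2: one haplotype is below the other,} say $b$ is below $a$.
Let $i$ own $a$. The pair $a,a^*$ falls under Case~1; take its paths
$\pi,\pi'$. Let $J$ consist of $J(\pi)$ and all gametes made by $i$. Let
$\xi$ shield $a$ along $\pi$ and make all gametes of $i$ copy $a^*$. No other
lineage can now enter that of $a$, so $(\xi,y)\in A$ for all $y$.

Choose $y$ to shield $a^*$ along $\pi'$ and to lead the lineage of $b$ to a
gamete $e$ made by $i$ (possibly $e=b$). The second requirement concerns only
gametes made by proper descendants of $i$. It therefore involves no bit of
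$J\cup J(\pi')$. For this $y$ we have $a\not\sim a^*$ whatever $\eta$ is. So
$(\eta,y)\in A$ exactly when $\eta_e=\xi_e$, and $f(y)=\bar\omega\ne0$. \qed
\end{proof}

We also need to recognize typed parents, and to know when a sibling has
observed descendants along unknown paths.

\begin{lemma}\label{lem:tests}
The following hold in every pedigree.
\begin{enumerate}
\item[(a)] Two haplotypes are IBD for all $x$ only if they are equal.
\item[(b)] A haplotype $a\notin\{u_0,u_1\}$ was made by $u$ if and only if,
for all $x$, it is IBD with $u_0$ or $u_1$.
\item[(c)] If $a,b$ are siblings and $g\notin\{a,b\}$, then the IBD law of
$(a,b,g)$ determines whether $g$ is below $a$.
\end{enumerate}
(proven in Appendix)
\end{lemma}

\paragraph{Moving Up One Generation.}
In the next lemma $Y$ describes the parents together with everything else
that is observed, $W$ holds the bits of the children, and $O$ is the
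resulting observation. The group $\Gamma$ relabels parental haplotypes, as in
the founder and couple symmetries of linkage
analysis~\cite{Kruglyak,Allegro}.

\begin{lemma}\label{lem:lift}
Let $Y,Y'$ be cube processes with values in $Z$. Let $W$ be an independent
copy of the chain~\eqref{eq:walk} on $\{0,1\}^m$, with the same $\theta$. Let
a finite group $\Gamma$ act on $Z$, and by isometries on $\{0,1\}^m$. Let
$O:\{0,1\}^m\times Z\to\Omega$ satisfy $O(\gamma w,\gamma z)=O(w,z)$. Suppose
that for some $w^\circ$:
\begin{enumerate}
\item[(i)] $O(w^\circ,\cdot)$ is injective;
\item[(ii)] $O^{-1}(\Omega^\circ)=\Gamma w^\circ\times Z^\circ$ for some
$\Omega^\circ\subseteq\Omega$ and some $\Gamma$-invariant
$Z^\circ\subseteq Z$ with $\Pr[Y_1\in Z^\circ]>0$.
\end{enumerate}
If $O(W,Y)$ and $O(W,Y')$ have the same law, then $Y'$ has the law of
$\gamma Y$ for some $\gamma\in\Gamma$. (proven in Appendix)
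\end{lemma}

\paragraph{The Main Results.}

\begin{theorem}\label{thm:core}
If two pedigrees $P$ and $Q$ are tied for phased data, then $K(P)$ and $K(Q)$
are isomorphic.
\end{theorem}

\begin{proof}
List the members of $K(P)$ as $u^1,\dots,u^r$, so that each precedes all of
its $P$-ancestors in the list. Put $K_k=\chi\cup\{u^1,\dots,u^k\}$. Let $S_k$
be the set of haplotypes that are owned by members of $K_k$ and are below
none of $u^1,\dots,u^k$. We construct by induction a map $\phi$ from $K_k$ to
$K(Q)$ that fixes $\chi$. It comes with a bijection, also written $\phi$,
from the haplotypes of each $i\in K_k$ to those of $\phi(i)$. We require:
\begin{enumerate}
\item[(1)] the lists $S_k$ in $P$ and $\phi(S_k)$ in $Q$ have the same IBD
law;
\item[(2)] if $j\le k$ and $u^j$ made a haplotype $h$ of a member of $K(P)$,
then $\phi(u^j)$ made $\phi(h)$.
\end{enumerate}
By Lemma~\ref{lem:tests}(a), condition (1) makes $\phi$ injective on $S_k$.
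The case $k=0$ is Lemma~\ref{lem:data}(a).

Let $u=u^{k+1}$, and let $C$ be the set of gametes made by $u$ and owned by
members of $K(P)$. Their owners precede $u$, and no $u^j$ with $j\le k$ is
$u$ or an ancestor of $u$. Hence $C\subseteq S_k$.

Suppose first that $u$ is typed. Then also $u_0,u_1\in S_k$. By
Lemma~\ref{lem:tests}(b), $u$ made every member of $\phi(C)$ in $Q$. Since
$S_{k+1}\subseteq S_k$, both conditions hold for $k+1$.

Now suppose that $u$ is untyped, so that $|C|\ge2$. By
Lemma~\ref{lem:sibling}, the members of $\phi(C)$ have a common maker $u'$ in
$Q$. Siblings have different owners, so $u'$ has two children in $K(Q)$ and
lies in $K(Q)$. Set $\phi(u)=u'$. This gives~(2).

For (1), choose distinct $a,b\in C$ and put $R=S_{k+1}\setminus\{u_0,u_1\}$.
Then $R\subseteq S_k\setminus C$, and no member of $R$ is below $a$ or $b$.
By Lemma~\ref{lem:tests}(c), no member of $\phi(R)$ is below $\phi(a)$ or
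$\phi(b)$. Let $Y$ be the IBD partition of the list $(R,u_0,u_1)$, and $Y'$
that of $(\phi(R),u'_0,u'_1)$, both viewed as partitions of the positions in
the list. We have just shown that $Y$ does not depend on the bits of $a,b$,
and that $Y'$ does not depend on the bits of $\phi(a),\phi(b)$.

For $w\in\{0,1\}^2$ and a partition $z$, form $O(w,z)$ by adding $a$ to the
class of $u_{w_1}$, adding $b$ to the class of $u_{w_2}$, and deleting
$u_0,u_1$. By (1), $O(W,Y)$ and $O(W,Y')$ have the same law. Let the group of
order two exchange $u_0,u_1$ and complement $w$. Take
\[
w^\circ=(0,1),\qquad Z^\circ=\{u_0\not\sim u_1\},\qquad
\Omega^\circ=\{a\not\sim b\}.
\]
The hypotheses of Lemma~\ref{lem:lift} hold, with positivity given by
Lemma~\ref{lem:tests}(a). So $Y$ and $Y'$ have the same law after possibly
exchanging $u'_0$ and $u'_1$. This defines $\phi$ on $u_0,u_1$ and completes
the induction.

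It remains to show that $\phi:K(P)\to K(Q)$ is an isomorphism. By (2) it maps
edges to edges. If both parents of an individual lie in $K(P)$, then their
images made different haplotypes of one individual, and so are distinct.
Therefore $\phi$ is injective on the ascending paths of $K(P)$ that start in
$\chi$. Exchanging $P$ and $Q$ shows that the two cores have the same finite
number of such paths, so $\phi$ is a bijection on them. Every vertex and
every edge of a core lies on such a path. Hence $\phi$ is onto both vertices
and edges. By symmetry the cores have equally many vertices, and $\phi$ is an
isomorphism. \qed
\end{proof}

An \emph{entry haplotype} is one that is owned by a member of the core but
was not made by a member of the core.

\begin{corollary}\label{cor:branching}
Suppose every untyped non-founder of $P$ has at least two children. An
arbitrary pedigree $Q$ is tied with $P$ for phased data if and only if
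$K(Q)\cong K(P)$ and no inheritance vector makes two entry haplotypes of $Q$
IBD. In particular, tied pedigrees in which every untyped individual has at
least two children are isomorphic. (proven in Appendix)
\end{corollary}

Without phase, some information about parents is lost however many children
are typed. If the parents are homozygous for different alleles at a site, the
children cannot show which parent has which allele. With three children per
couple, however, the lost information forms a linear subspace that does not
depend on the children's bits. We can then apply Lemma~\ref{lem:lift} modulo
this subspace in every generation.

\begin{theorem}\label{thm:unphased}
Let $P$ and $Q$ be dWF pedigrees in which every sibship has at least three
members. If they are tied for unphased data, then they are isomorphic.
(proven in Appendix)
\end{theorem}

\section{Examples}\label{sec:examples}

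\paragraph{Closed Populations.}
Take a population of constant size in which every ancestor has exactly two
children, and type the last generation. Repeated full-sib mating,
double-first-cousin mating and circular half-sib mating are instances. The
whole pedigree is its own core. Phased data therefore determine the number of
generations and every mating, although after many generations of inbreeding
almost all sites are IBD.

\paragraph{One Child Is Not Enough.}
Let $\chi=\{i,j\}$. In $P$ let $i$ be a half-uncle of $j$, and in $Q$ let $j$
be a half-uncle of $i$. In both, one haplotype of $i$ can be IBD with one
haplotype of $j$, according to the same process. So the pedigrees are tied
for phased data; this is a case of Donnelly's example~\cite{Donnelly}. Each
has exactly one untyped non-founder, who has one child. The two cores agree,
but entry haplotypes can be IBD, and the data cannot say who is the uncle.
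The common ancestor has two children, only one of whom is in the core, and is
a parent of $i$ in $P$ but of $j$ in $Q$.

\paragraph{Phase Matters.}
Let a parent and child be typed, with both parents of the child being
founders. The two share exactly one allele IBD at each site, so their
unphased likelihood does not change when their roles are reversed.
Theorem~\ref{thm:core} is therefore false for unphased data. On using phase
to orient this relationship, see also~\cite{Orientation}.

\paragraph{Tied Wright--Fisher Pedigrees.}
Let a founder couple have children $c_1,\dots,c_6$. The couple $(c_1,c_2)$
has children $s_1,s_2$. The couples $(c_3,c_4)$ and $(c_5,c_6)$ have children
$s_3$ and $s_4$ respectively. Finally, $(s_1,s_2)$ has a son $u$ and
$(s_3,s_4)$ has a son $v$. Take a disjoint copy of this family, ending in
daughters $u',v'$. Add typed individuals $i,j$ with the following parents:
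\[
\begin{array}{c|cc}
 & i & j\\ \hline
P & \ (u,u')\ & \ (v,v')\ \\
Q & (u,v') & (v,u')
\end{array}
\]
Both pedigrees are monogamous and dWF. They are not isomorphic, even without
labels: $i$ and $j$ have $4$ and $8$ great-grandparents in $P$, and $6$ each
in $Q$.

In both pedigrees, the paternal haplotypes of $i,j$ are the gametes of $u$
and $v$, and the maternal haplotypes are the gametes of $u'$ and $v'$ in some
order. No paternal haplotype can be IBD with a maternal one. The IBD
partition of the typed haplotypes is thus the same function of the bits in
$P$ and $Q$. The pedigrees are tied for both kinds of data.

An edge is necessary in the sense of~\cite{Kirkpatrick} if flipping its bit
can change the emission probabilities. Every edge here is necessary. For
example, let $h$ be a gamete on some lineage of the gamete of $u$. Lead that
lineage through $h$, and make the two haplotypes of the maker of $h$ non-IBD.
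Lead the gamete of $v$ to the same founder haplotype as $h$, which uses
different bits. Flipping $x_h$ now lowers the number of alleles that $i$ and
$j$ share IBD. The same argument applies to $v,u',v'$. Hence Theorem~3
of~\cite{Kirkpatrick} does not hold as stated. Theorem~\ref{thm:unphased}
recovers its conclusion under a condition on sibship size.

\section{A Bayesian Consequence}\label{sec:bayes}

Kirkpatrick~\cite{Kirkpatrick} proposed breaking ties with a prior. Between
tied pedigrees the posterior odds always equal the prior odds, so it matters
which conclusions are eventually decided by the data. Our theorems show that
the core is one of them. Consider equally spaced sites, with
$\theta_t=\vartheta$ for all $t$.

\begin{corollary}\label{cor:bayes}
The following holds for all $\vartheta\in(0,\frac12)$ outside a countable
set. Take any prior on pedigrees, and generate phased data from a pedigree
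$P$ of positive prior probability. As $T\to\infty$, the posterior probability
of $\{Q:K(Q)\cong K(P)\}$ tends to one almost surely. If the prior is
supported on the class of Theorem~\ref{thm:unphased}, then the posterior
probability of $\{Q:Q\cong P\}$ tends to one almost surely, even with
unphased data. (proven in Appendix)
\end{corollary}

The proof of Theorem~\ref{thm:core} uses the alleles only through
Lemma~\ref{lem:data}(a). That lemma needs only that IBD haplotypes agree more
often than independent ones. This remains true in the mutation model
of~\cite{Thatte13}, where founder alleles are uniform on $q$ letters and each
substitution has probability $\mu<1/q$ in each meiosis. So Problem~3.1
of~\cite{Thatte13} has a positive answer, with or without mutation, for
diploid pedigrees in which every ancestor has at least two children. For each
such $\mu$, this holds for all crossover probabilities in $(0,\frac12)$
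outside a countable set.

\section{Discussion}

With phased data, loops and inbreeding do not by themselves cause
non-identifiability. Two tied pedigrees can differ only through untyped
individuals who have at most one child in the core. This also suggests a rule
for study design: an ancestor is placed unambiguously once two of his or her
children have been placed.

The results concern exact likelihoods. They give neither an efficient
algorithm nor a useful bound on the genome length needed to estimate a deep
core. We also do not claim that everything outside the core is ambiguous, and
the ties there remain to be classified. Finally, for unphased dWF pedigrees,
sibships of size one permit ties and sibships of size at least three exclude
them. We do not know whether size two is enough.

\newpage
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:unmix}}
Fix $(T,\theta)$, and let $\nu,\nu'$ be the distributions of $Y,Y'$, viewed
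as vectors. Joining $k$ copies of this map by gaps of $\frac12$ gives
$\sum_\gamma(\gamma\nu)^{\otimes k}=\sum_\gamma(\gamma\nu')^{\otimes k}$.
Hence $\sum_\gamma f(\gamma\nu)=\sum_\gamma f(\gamma\nu')$ for every
polynomial $f$. For $f(v)=\prod_\gamma\|v-\gamma\nu\|^2$ the left side is
zero, so $\nu'=\gamma\nu$ for some $\gamma$.

Suppose no single $\gamma$ works for all maps. Choose for each $\gamma$ a map
on which it fails, and join these finitely many maps. Every $\gamma$ fails on
the joined map, contradicting the first paragraph. \qed

\subsection*{Proof of Lemma~\ref{lem:data}}
Replace every site by $m$ sites with recombination fraction zero between
them. As $m\to\infty$, the empirical distribution of the data in block $t$
converges to the emission distribution of $X_t$. So the likelihood determines
the law of the sequence of emission distributions.

(a) Order the two sequences of each typed individual by a fair coin. This
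gives the ordered data, acted on by a uniform element of
$\Gamma=(\mathbb Z/2)^\chi$. The emission distribution of ordered haplotypes
determines their IBD partition, because two haplotypes are IBD exactly when
they agree more often than two independent alleles. Thus the symmetrized IBD
processes of $P$ and $Q$ have the same law. Apply Lemma~\ref{lem:unmix}.

(b) For each IBD class $C$ of typed haplotypes, let $m_C\in\{0,1,2\}^\chi$
count its members in each typed individual. Fix an allele, of frequency $p$.
The numbers of copies of it in the typed individuals have generating function
$\prod_C(1-p+ps^{m_C})$, where $s=(s_i)_{i\in\chi}$. A non-constant monomial
of least degree in this product is $s^{m_C}$ for some $C$. Dividing out that
factor and repeating recovers the multiset of the $m_C$. This multiset
determines the unphased emission distribution for every allele
distribution. \qed

\subsection*{Proof of Lemma~\ref{lem:tests}}
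Any possible lineage $L$ contains at most one haplotype of each individual.
So all gametes outside $L$ can be made to copy haplotypes outside $L$, and
then $L$ is a whole IBD class.

(a) If $g\ne h$, some lineage of $g$ avoids $h$, since each step offers two
choices. Make that lineage a whole class.

(b) One direction is immediate. If $u$ did not make $a$, choose an ascending
path from the maker of $a$ to a founder that avoids $u$. This is possible
because the two parents of an individual are distinct. The corresponding
lineage avoids $u_0$ and $u_1$, as does the trivial lineage when $a$ is a
founder haplotype. Make it a whole class.

(c) We use the standard fact that walk counts determine the spectral measure
of the all-ones vector~\cite{Rowlinson}. Put
\[
A=\{x: g\sim a\not\sim b\},\qquad B=\{x: a\sim b\not\sim g\},
\]
and let $M$ be the $A\times B$ block of the adjacency matrix of the
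hypercube. Consider the probability that $X_1,\dots,X_{2k+1}$ lie alternately
in $A$ and $B$, starting in $A$. Since $A$ and $B$ are disjoint, its
coefficient of $\theta_1\cdots\theta_{2k}$ is
\[
2^{-n}\mathbf 1^{\top}(MM^{\top})^k\mathbf 1
=\sum_\lambda\lambda^k\,2^{-n}\|E_\lambda\mathbf 1\|^2 ,
\]
where $E_\lambda$ is the orthogonal projection onto
$\ker(MM^\top-\lambda)$. A finitely supported measure is determined by its
moments. So the IBD law determines whether $E_0\mathbf 1=0$, that is, whether
$\mathbf 1$ is orthogonal to $\ker M^\top$. We show that this holds exactly
when $g$ is not below $a$.

Suppose $g$ is not below $a$, and let $v$ be the indicator of
$\{y\in B:y_a=y_b\}$. Each $x\in A$ has $x_a\ne x_b$, so its only neighbors
with equal bits at $a,b$ arise by flipping $x_a$ or $x_b$. Flipping $x_a$
moves $a$ to the class of $b$ and leaves the lineage of $g$ unchanged. The
result lies in $B$. Flipping $x_b$ also leaves the lineage of $g$ unchanged,
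because $g\not\sim b$. It makes all three haplotypes IBD, so the result is
not in $B$. Thus $Mv=\mathbf 1$, and $\mathbf 1$ is orthogonal to
$\ker M^\top$.

Suppose $g$ is below $a$, and let $u$ be the maker of $a,b$. Choose $x$ so
that the lineage of $g$ reaches $a$, so that $x_a\ne x_b$, and so that
$u_0\not\sim u_1$. These requirements concern disjoint sets of bits, and they
give $x\in A$. A flip that makes $a\sim b$ must occur on the lineage of $a$
or of $b$. It does not affect the route from $g$ to $a$, so it preserves
$g\sim a$. Hence $x$ has no neighbor in $B$. The unit vector at $x$ lies in
$\ker M^\top$ and is not orthogonal to $\mathbf 1$. \qed

\subsection*{Proof of Lemma~\ref{lem:lift}}
Use sites $0,\dots,T$ with gaps $\theta_0,\dots,\theta_{T-1}$. For
$z,z'\in Z^T$ define
\begin{align*}
p_\theta(z)&=\Pr[\bar Y_0\in Z^\circ,\ \bar Y_t=z_t\text{ for }1\le t\le T],\\
C_\theta(z,z')&=\Pr[O(W_t,z'_t)=O(w^\circ,z_t)\text{ for }1\le t\le T
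\mid W_0=w^\circ],
\end{align*}
and define $p'_\theta$ from $Y'$ in the same way. By (ii), the event
$O(W_0,Y_0)\in\Omega^\circ$ says that $Y_0\in Z^\circ$ and
$W_0\in\Gamma w^\circ$. A uniform point of this orbit is
$\gamma^{-1}w^\circ$ with $\gamma$ uniform. Given that starting point,
$\gamma W$ is the chain started at $w^\circ$, and
$O(W_t,Y_t)=O(\gamma W_t,\gamma Y_t)$. Therefore
\begin{multline*}
\Pr[O(W_0,Y_0)\in\Omega^\circ,\ O(W_t,Y_t)=O(w^\circ,z_t)
\text{ for }1\le t\le T]\\
=2^{-m}|\Gamma w^\circ|\,(C_\theta p_\theta)(z).
\end{multline*}
The same formula holds for $Y'$, so $C_\theta(p_\theta-p'_\theta)=0$. At
$\theta=0$ the chain $W$ is constant, and $C_0$ is the identity matrix
by~(i). Hence $p_\theta=p'_\theta$ for all sufficiently small $\theta$. Both
sides are polynomials, so they agree for all $\theta$.

Now set $\theta_0=\frac12$. Since $Z^\circ$ is invariant,
\[
p_\theta(z)=\Pr[Y_0\in Z^\circ]\;\Pr[\bar Y_t=z_t\text{ for }1\le t\le T].
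\]
Summing over $z$ shows that the first factor is the same for $Y$ and $Y'$,
and it is positive. So $\bar Y$ and $\bar Y'$ have the same law, and
Lemma~\ref{lem:unmix} applies. \qed

\subsection*{Proof of Corollary~\ref{cor:branching}}
By induction from the youngest individual, every non-founder of $P$ lies in
$K(P)$. The individuals outside $K(P)$ are therefore founders with at most
one child. It follows that the entry haplotypes of $P$ are never IBD with one
another. It also follows that they belong to the set $S_r$ in the proof of
Theorem~\ref{thm:core}. If $Q$ is tied with $P$, the isomorphism $\phi$
carries them onto the entry haplotypes of $Q$ and preserves their IBD law.
This proves necessity.

Conversely, suppose the entry haplotypes of a pedigree are never IBD. Two
typed haplotypes are then IBD exactly when the first entry haplotypes on
their lineages coincide. This depends only on the core and the bits of its
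edges, so isomorphic cores give the same likelihood. For the last assertion,
a pedigree whose untyped individuals all have at least two children equals
its core. \qed

\subsection*{Proof of Theorem~\ref{thm:unphased}}

\begin{lemma}\label{lem:four}
In a dWF pedigree, let $S$ be a set of at most four haplotypes of one
generation, no three of which are siblings. Under some inheritance vector, no
two members of $S$ are IBD and no individual's two haplotypes are IBD.
\end{lemma}

\begin{proof}
We first choose disjoint lineages for $S$. It suffices to let the members of
$S$ copy distinct haplotypes, no three of which are siblings, and to repeat
until the founders are reached. Let each sibling pair in $S$ copy the two
haplotypes of its maker. This selects at most two whole individuals, and so
no three siblings. Treat the remaining members of $S$ one at a time. At most
three haplotypes have been selected so far, so at most one individual made
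two of them. The two available haplotypes are founder haplotypes or have
different makers. One of them therefore creates no sibling triple.

Set the other bits from the oldest generation downward. If both haplotypes of
a non-founder are on the chosen lineages, they are on different lineages and
are not IBD. Otherwise one of the two bits is free. Its maker has non-IBD
haplotypes, so this bit can be chosen last to keep the pair non-IBD. \qed
\end{proof}

By Lemma~\ref{lem:data}(b) we may assume that there are four alleles.
Identify them with the unit vectors of $\mathbb R^4$. At a given site let
$z_h$ be the allele of $h$, and put $G_i=z_{i_0}+z_{i_1}$ and
$\Delta_h=z_h-z_{h^*}$. If $\Delta_h\ne0$, then it determines both $z_h$ and
$z_{h^*}$.

\paragraph{Three Tests.}
The following hold in both $P$ and $Q$.

\smallskip\noindent
(T1) \emph{Distinct typed individuals $i,j$ are in the same sibship if and
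only if $\mathbb E\langle G_i-G_j,G_l\rangle=0$ for all typed
$l\notin\{i,j\}$.}

Given the alleles of generation $1$, the vectors $G_i$, $i\in\chi$, are
independent. The conditional mean $s_i$ of $G_i$ is the average of $G$ over
the parents of $i$. This proves the forward implication. If $i,j$ are in
different sibships, choose further members $i',j'$ of their respective
sibships. Then
\[
\mathbb E\langle G_i-G_j,G_{i'}-G_{j'}\rangle=\mathbb E\|s_i-s_j\|^2 .
\]
Some parent $u$ of $i$ is not a parent of $j$. There are two possible
outcomes for generation $1$ that differ only in $z_{u_0}$. This is clear if
$u$ is a founder; otherwise, flip the bit of $u_0$ while its maker is
heterozygous. So $s_i-s_j$ is not always zero, and the expectation is
positive.

\smallskip\noindent
(T2) \emph{Haplotypes $a,b,c$ with distinct owners in one generation are
siblings if and only if the following event has probability zero:
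$\Delta_a,\Delta_b,\Delta_c$ are non-zero and $z_a,z_b,z_c$ are distinct.}

Siblings carry at most two alleles. For any other triple, apply
Lemma~\ref{lem:four}. Give the classes of $a,b,c$ three different alleles,
and give all other classes the fourth.

\smallskip\noindent
(T3) \emph{Haplotypes $g,h$ of one generation are equal if and only if
$\Delta_g=\Delta_h$ almost surely.}

If $g\ne h$, apply Lemma~\ref{lem:four} and give the class of $g$ an allele
that no other class has.

\paragraph{The Induction.}
A \emph{matching} consists of two lists of equal length, one of individuals
of $P$ and one of individuals of $Q$, together with a linear subspace $N$.
Repetitions are allowed, corresponding entries are in the same generation,
and the two haplotypes of each entry are ordered. The alleles along either
list form a vector $z$, with one $\mathbb R^4$ component for each haplotype
position. The subspace $N$ lies in the space of such vectors and must
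satisfy:
\begin{enumerate}
\item[(a)] the process of cosets $z+N$ has the same law in $P$ and $Q$;
\item[(b)] each $d\in N$ has $d_{i_0}=-d_{i_1}$ at typed entries and
$d_{i_0}=d_{i_1}$ at untyped entries;
\item[(c)] $N$ contains every vector that is supported on one typed entry $i$
and has $d_{i_0}=-d_{i_1}$.
\end{enumerate}
By (b), the coset determines $G_i$ at typed entries and $\Delta_{i_0}$ at
untyped entries.

We show by induction on $k$ that generations $0,\dots,k$ of $P$ and $Q$ are
isomorphic, and that some matching lists generation $k$ without repetition,
paired by this isomorphism. For $k=0$, list $\chi$ and let $N$ be spanned by
the vectors in (c). Then (a) is the assumed tie. The step from $k$ to $k+1$
has three parts.

\emph{Step 1: the sibships correspond.}
For $k=0$ this is (T1). For $k\ge1$, sibling triples of haplotypes correspond
by (T2). Every gamete and every sibling pair lies in such a triple. So either
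generation $k$ consists of founders in both pedigrees, and the proof is
finished, or it does so in neither. In the second case sibling pairs
correspond, and hence so do sibships.

Reorder haplotypes so that, in each sibship of either pedigree, those with
index $0$ have the same maker. For $k=0$, condition (c) lets us do this
separately in $P$ and $Q$. For $k\ge1$, one reordering works for both, and we
apply it to $N$ as well.

\emph{Step 2: replace each sibship by its parents.}
Take one sibship $c_1,\dots,c_m$ and its counterpart. Replace it in each list
by two new entries $u,v$, the makers of its haplotypes of index $0$ and $1$.
For a value $w\in\{0,1\}^{2m}$ of the children's bits, let $\tau_w$ be the
linear map from vectors on the new list to vectors on the old list that
copies components as $w$ prescribes. It is the identity on all other entries.
Let $w^\circ$ prescribe
\[
c_1=(u_0,v_0),\quad c_2=(u_1,v_0),\quad c_3=(u_1,v_1),\quad
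c_l=(u_0,v_0)\ \text{ for } l>3,
\]
and put $N'=\tau_{w^\circ}^{-1}(N)$. Let $\epsilon=-1$ if $k=0$ and
$\epsilon=1$ otherwise. For $d\in N'$, condition (b) at $c_1,c_2,c_3$ gives
\[
d_{u_0}=\epsilon d_{v_0}=d_{u_1}=\epsilon d_{v_1}.
\]
So $N'$ satisfies (b) at $u,v$, and it inherits (b) and (c) elsewhere.
Moreover, $\tau_wd=\tau_{w^\circ}d\in N$ for \emph{every} $w$. Hence
\[
O(w,z+N')=\tau_wz+N
\]
is well defined on the finite set $Z$ of cosets of allele vectors. The map
$O(w^\circ,\cdot)$ is injective by the definition of $N'$.

Let $\Gamma$ be generated by the exchanges $u_0\leftrightarrow u_1$ and
$v_0\leftrightarrow v_1$ and, when $k=0$, also by $u\leftrightarrow v$. The
first two act on $w$ by complementing the bits from one parent. The third
exchanges the two bits of each child. For every vector $d$ we have
$\tau_{\gamma w}\gamma d-\tau_wd\in N$. Indeed, this difference is zero for
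the first two generators, and lies in $N$ by (c) for the third. It follows
that $N'$ is $\Gamma$-invariant, so $\Gamma$ acts on $Z$, and that $O$ is
invariant.

Let $Z^\circ$ be the set of cosets in which $u_0,u_1,v_0,v_1$ carry four
different alleles. It is well defined by (b), is $\Gamma$-invariant, and has
positive probability by Lemma~\ref{lem:four}. Let $\Omega^\circ$ be the set
of cosets in which, for some four distinct alleles
$\alpha,\alpha',\beta,\beta'$, the children carry
\[
(\alpha,\beta),\ (\alpha',\beta),\ (\alpha',\beta'),\
(\alpha,\beta),\dots,(\alpha,\beta).
\]
Here the pairs are unordered if $k=0$ and ordered otherwise. This set is also
well defined by (b).

An observation in $\Omega^\circ$ forces the parents to carry four different
alleles. View each child as an edge of the four-cycle joining $\{u_0,u_1\}$
to $\{v_0,v_1\}$. The observation then says that $c_1,c_2,c_3$ form a path in
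this order and that the other children repeat $c_1$. When $k\ge1$, it also
says that $c_1$ and $c_2$ meet at a haplotype of $v$. There are eight such
configurations for $k=0$ and four for $k\ge1$, and in each case they form the
orbit $\Gamma w^\circ$. Thus
$O^{-1}(\Omega^\circ)=\Gamma w^\circ\times Z^\circ$.

Every entry of the new list is in generation $k$ or $k+1$ and is outside the
sibship. Its alleles therefore do not depend on the children's bits.
Lemma~\ref{lem:lift} gives (a) for the new lists and $N'$, after relabeling
the new entries in $Q$ by an element of $\Gamma$. Repeat this for every
sibship of generation $k$.

\emph{Step 3: remove repetitions.}
The lists now contain each member of generation $k+1$ once for each of its
mates. By (T3), two positions hold the same haplotype in $P$ if and only if
they do so in $Q$. The lists thus define a bijection between the two
generations $k+1$. It maps the parents of each sibship to the parents of its
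counterpart, so it extends the isomorphism.

Delete repeated entries, and let $\sigma$ be the linear map that restores the
repetitions. It is the same map for $P$ and $Q$. Replace $N$ by
$\sigma^{-1}(N)$. The map $z+\sigma^{-1}(N)\mapsto\sigma z+N$ is injective,
so (a) is preserved. Condition (b) is inherited, and (c) is vacuous. This
completes the induction, which ends at the founders. \qed

\subsection*{Proof of Corollary~\ref{cor:bayes}}
Suppose $P$ and $Q$ have equal likelihoods, for all $T$, at infinitely many
spacings $\vartheta$. The likelihoods are polynomials in $\vartheta$, so they
agree at all spacings. Discarding sites gives equality for all maps with
$1-2\theta_t=(1-2\vartheta)^{k_t}$, where the $k_t$ are positive integers. As
$\vartheta$ varies these maps are dense, so $P$ and $Q$ are tied. Each pair
that is not tied therefore has finitely many exceptional spacings. There are
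countably many pairs; exclude all their exceptional spacings, for both kinds
of data.

At any remaining spacing, the hidden chain is stationary and ergodic. The
limiting frequencies of finite words in the infinite data thus almost surely
determine the distribution of the data. For phased data, order each pair of
infinite sequences arbitrarily. The frequencies then give the distribution of
the ordered data up to exchanges within individuals, which is enough. So the
class of pedigrees tied with the true one is almost surely a function of the
infinite data. By L\'evy's zero--one law, its posterior probability tends to
one almost surely under every pedigree of positive prior probability.
Theorems~\ref{thm:core} and~\ref{thm:unphased} now give the two
assertions. \qed

\end{document}
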